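# Minimax rates for integrated ball metrics under measurement error

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how accurately the integrated ball Hausdorff and Fréchet distances can be recovered from noisy curves. We consider real functions of Hölder order $\beta\in(0,1)$ in Gaussian white noise of level $n^{-1/2}$, with finite integration and ground metric exponents. Let $h=n^{-1/(2\beta+1)}$. For radii $\epsilon\ge h(\log n)^{2+\eta}$, where $\eta>0$, no estimator improves by more than a constant factor on smoothing the curves and evaluating the metric. The exponent $2$ cannot be lowered. At all smaller radii we find the minimax risk up to a factor $(\log n)^{o(1)}$.

**Keywords:** Approximate degree, Fréchet distance, Functional data analysis, Hausdorff distance, Minimax lower bound.

## 1. Introduction

Distances that respond to the shape of a curve tend to respond to noise as well. Helander et al. (2021) introduced the integrated ball metrics $d^{\epsilon,p}$, which average a base distance $d$ over windows of radius $\epsilon$. The family joins the $L_p$ distance at $\epsilon=0$ to, for instance, the Hausdorff or Fréchet distance at $\epsilon=1$. Their Theorem 2 gives conditions for discretizations to be consistent, and a subsequent remark allows for measurement errors. No rate is given. Since $d^{\epsilon,p}$ averages about $1/\epsilon$ disjoint windows, one might expect it to be much easier to estimate than a global supremum.

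Related questions for norms have a long history. Over a Hölder ball of order $\beta$, the maximum of a signal is estimated at the rate $(\log n/n)^{\beta/(2\beta+1)}$; see Lepski (1993). Lepski, Nemirovski and Spokoiny (1999) found the faster rate $n^{-\beta/(2\beta+1-1/p)}$ for the $L_p$ norm when $p$ is an even integer. For $p=1$ they obtained the upper bound $(n\log n)^{-\beta/(2\beta+1)}$ and a lower bound smaller by a logarithmic factor. Han, Jiao and Mukherjee (2020) showed that $(n\log n)^{-\beta/(2\beta+1)}$ is the exact rate for non-even $p$ over larger Nikolskii–Besov balls. None of these results covers an average of local suprema.

We treat all radii, for both the Hausdorff and the Fréchet base distance. We assume that $0<\beta<1$, that $1\le p<\infty$, and that the ground metric has a finite exponent $q$. Write

$$h=n^{-\frac1{2\beta+1}},\qquad \ell=\log n,\qquad a_n=h^\beta\ell^{-\frac{\beta+1}{2\beta+1}},\qquad \kappa=\min\Big\{\beta,\frac{\beta+1}{4\beta+1}\Big\}.$$

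For real curves in white noise and any fixed $\eta>0$, the minimax risk is as follows.

| Radius | Minimax risk | Determined up to |
|---|---|---|
| $\epsilon^\beta\le a_n$, $p$ even | $n^{-\beta/(2\beta+1-1/p)}+\epsilon^\beta$ | constants |
| all other cases with $\epsilon\le h\ell^3$ | $a_n+h^\beta\min\{1,\epsilon/(h\ell^2)\}^\kappa$ | a factor $\ell^{o(1)}$ |
| $h\ell^{2+\eta}\le\epsilon\le1$ | $\{\log(\epsilon/h)/n\}^{\beta/(2\beta+1)}$ | constants |

The last row is attained by plugging in smoothed curves. For $\epsilon\ge hn^\eta$ it is the rate for a global supremum, even when polynomially many windows are averaged. For $\epsilon\le h\ell^{2-\eta}$, the distance can instead be estimated faster than the curves themselves, by at least a power of $\log n$. At $\epsilon=0$, the second row also identifies the power of the logarithm for non-even $L_p$ norms over these Hölder balls. We are not aware of an earlier proof of that case.

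Moment matching and unbiased estimation of approximating functions come from Lepski et al. (1999) and Cai and Low (2011). The threshold $\ell^2$ reflects the theorem of Nisan and Szegedy (1994) that the disjunction of $M$ bits has approximate degree of order $\sqrt M$. Our priors use a dual polynomial of the type found by Špalek (2008), composed in blocks as in Bun and Thaler (2015). Similar extremal problems govern population recovery (Polyanskiy, Suresh and Wu, 2017).

Section 2 proves lower and upper bounds for a general base distance. Section 3 applies them to the Hausdorff and Fréchet distances, and Section 4 describes what remains open.

## 2. Minimax risk of integrated ball metrics

Fix $0<\beta<1$ and $1\le p<\infty$. Let $\mathcal F$ consist of the functions $f:[0,1]\to[-1,1]$ with $|f(s)-f(t)|\le|s-t|^\beta$. For unknown $f,g\in\mathcal F$ we observe

$$dY_f(t)=f(t)\,dt+n^{-1/2}dW_f(t),\qquad dY_g(t)=g(t)\,dt+n^{-1/2}dW_g(t),$$

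where $W_f,W_g$ are independent Brownian motions. This is the usual idealization of $n$ noisy measurements of each curve.

All bounds hold for sufficiently large $n$, uniformly over the stated range of $\epsilon$. Constants may depend on $\beta,p,\eta$ and the base distance. For a signed measure, $\|\cdot\|$ is the total mass of its absolute value. The Chebyshev polynomial of degree $k$ is denoted by $\mathcal T_k$, and maxima of vectors are taken coordinatewise.

### 2.1. Definition

For each interval $I\subset[0,1]$, let $d_I(f,g)$ be a distance between the restrictions of continuous functions $f,g$ to $I$. Put $I_t=[t-\epsilon,t+\epsilon]\cap[0,1]$, and suppose that $d_{I_t}(f,g)$ is measurable in $t$.

**Definition 2.1.** For $0<\epsilon\le1$, the integrated ball metric of Helander et al. (2021) is

$$d^{\epsilon,p}(f,g)=\Big(\int_0^1d_{I_t}(f,g)^p\,dt\Big)^{1/p},$$

and $d^{0,p}(f,g)=\|f-g\|_p$. Its *minimax risk* is

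$$R_n(\epsilon)=\inf_{\hat d}\ \sup_{f,g\in\mathcal F}\mathbb E\,|\hat d-d^{\epsilon,p}(f,g)|.$$

By Jensen's inequality, allowing randomized estimators does not change $R_n$. In addition to $h,\ell,a_n,\kappa$, we use

$$b=h\ell^{\frac1{2\beta+1}},\qquad y=\min\Big\{1,\frac{\epsilon}{h\ell^2}\Big\},$$

$$\psi_n(\epsilon)=h^\beta\{\log(2+\epsilon/h)\}^{\frac\beta{2\beta+1}},\qquad \chi_n(\epsilon)=a_n+h^\beta y^\kappa.$$

Note that $a_n=b^\beta/\ell$ and $\kappa\le1/2$, and that $\kappa=\beta$ exactly when $\beta\le1/2$.

### 2.2. Lower bounds

Let $\Lambda(x,x')=(x,-x,x',-x',x-x',x'-x)$.

**Assumptions**

- (B1) $d_I(f,0)=\sup_I|f|$.
- (B2) $d_I$ is a pseudometric on continuous functions, and $d_I(f,g)\le\sup_I|f-g|$.
- (B3) There are $\gamma>\beta$ and a Lipschitz function $\Phi:\mathbb R^6\to[0,\infty)$ with $\Phi(\Lambda(x,x'))=|x-x'|$ such that, for all $I$ and all $f,g\in\mathcal F$,
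$$\big|d_I(f,g)-\Phi\big(\max_I\Lambda(f,g)\big)\big|\le C|I|^\gamma.$$

Only (B1) is needed for the lower bounds. Assumption (B2) controls plug-in estimators, and (B3) says that on a short window the distance is nearly determined by six extreme values.

**Theorem 1.** *Assume (B1), and let $\eta>0$.*

*(i) If $h\ell^{2+\eta}\le\epsilon\le1$, then $R_n(\epsilon)\gtrsim\psi_n(\epsilon)$.*

*(ii) If $\epsilon\le h\ell^3$, and either $\epsilon^\beta\ge a_n$ or $p$ is not an even integer, then $R_n(\epsilon)\gtrsim\ell^{-\eta}\chi_n(\epsilon)$.*

*(iii) If $0\le\epsilon\le b/\log\ell$, then $R_n(\epsilon)\gtrsim\min\{\epsilon^\beta,a_n\}$ for even $p$, and $R_n(\epsilon)\gtrsim a_n$ for all other $p$.*

*Proof.* The proof has six steps. Throughout, $g=0$, and

$$N=d^{\epsilon,p}(f,0)=\Big(\int_0^1\sup_{I_t}|f|^p\,dt\Big)^{1/p}.$$

**Step 1: Two priors.**
Suppose that two priors on $\mathcal F$, with marginal laws $\mathbb P_0,\mathbb P_1$ for the data, satisfy

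$$\mathbb E_iN^{2p}\le C\delta^{2p},\qquad |\mathbb E_1N^p-\mathbb E_0N^p|\ge c\delta^p,\qquad \|\mathbb P_1-\mathbb P_0\|\to0. \tag{2.1}$$

Then $R_n(\epsilon)\gtrsim\delta$. Indeed, let $\Gamma(x)=\min\{|x|,H\delta\}^p$. For a large constant $H$ we have $0\le\mathbb E_i(N^p-\Gamma(N))\le CH^{-p}\delta^p\le c\delta^p/2$. Comparing $\Gamma(N)$ with $\Gamma(\hat d)$ gives

$$c\delta^p/2\le2p(H\delta)^{p-1}R_n(\epsilon)+(H\delta)^p\|\mathbb P_1-\mathbb P_0\|,$$

which proves the claim.

Our priors are built from the tent $\varphi(u)=(1-|2u-1|)_+$. Place rescaled copies of it on disjoint intervals of length $w$, with heights in $[-w^\beta/4,w^\beta/4]$. Their sum is bounded by $1/4$ and has Hölder constant at most $1/2$.

A tent of height $\theta$ has a sufficient statistic with law $\mathcal N(\theta\sqrt{nw/3},1)$. Suppose that two laws for $\theta$ share their first $k$ moments, and that $z:=nw^{2\beta+1}/k\le1$. Expand the Gaussian likelihood ratio in Hermite polynomials and apply the Cauchy–Schwarz inequality. The two laws of the statistic then differ in norm by at most

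$$\Big(4\sum_{j>k}\frac{(zk/48)^j}{j!}\Big)^{1/2}\le(z/16)^{k/2}, \tag{2.2}$$

where we used $j!\ge(j/e)^j$.

**Step 2: Matching many moments by a small correction.**
Fix an even integer $r\ge2p$ and an integer $s>r$. Let $\sigma_0,\sigma_1$ be fixed, finitely supported probability measures with the same first $s-1$ moments. We claim that, for all sufficiently small $\xi>0$ and all $k\ge1$, there are probability measures $\mu_0,\mu_1$ on $[-k/\xi,k/\xi]$ with the same first $k$ moments and

$$\int(1+|x|^r)\,d|\mu_i-\sigma_i|\le C\xi^{s-r}. \tag{2.3}$$

Here $C$ does not depend on $k$ or $\xi$.

Let $A=k/\xi$, let $k'\in\{k,k+1\}$ be odd, and put

$$W(x)=\Big(\frac{\mathcal T_{k'}(x/A)}{k'x/A}\Big)^r.$$

This polynomial has degree at most $rk$. It satisfies $W(0)=1$ and $0\le W(x)\le\min\{1,|\xi x|^{-r}\}$ on $[-A,A]$.

Let $Q$ be a polynomial of degree at most $(r+1)k$ with $|Q|\le1$ on $[-A,A]$. Bernstein's inequality gives $|Q^{(j)}|\le C\xi^j$ on $[-A/2,A/2]$ for $j\le s$, and the same bounds hold for $W$. Hence $W\ge1/2$ and $|(Q/W)^{(s)}|\le C\xi^s$ on a fixed interval containing $0$ and the supports of $\sigma_0,\sigma_1$. By Taylor's formula,

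$$\Big|\int\frac QW\,d(\sigma_1-\sigma_0)\Big|\le C\xi^s.$$

By the Hahn–Banach and Riesz theorems, this functional of $Q$ is represented by a signed measure $\omega$ on $[-A,A]$ with $\|\omega\|\le C\xi^s$. Taking $Q=x^jW$ shows that $\sigma_1+W\omega_-$ and $\sigma_0+W\omega_+$ have equal moments of orders $0,\dots,k$. Since $(1+|x|^r)W\le2\xi^{-r}$, normalizing these two measures gives (2.3).

**Step 3: Proof of statement (iii).**
If $p$ is even, we may assume $\epsilon>0$, and we put $\iota=1$ and $\delta=c\min\{\epsilon^\beta,a_n\}$. Otherwise put $\iota=0$ and $\delta=ca_n$. The function

$$\Psi(x)=\int_0^1(|x|\varphi(u)+\iota)^p\,du$$

is not a polynomial: it has a corner at zero if $\iota=1$, and is a multiple of $|x|^p$ if $\iota=0$. Thus some divided difference of $\Psi$ of order $s=r+1$ is nonzero. Its normalized positive and negative parts give measures $\sigma_0,\sigma_1$ as in Step 2, with $\int\Psi\,d(\sigma_1-\sigma_0)\ne0$. Fix $\xi$ so small that $|\int\Psi\,d(\mu_1-\mu_0)|$ is bounded away from zero uniformly in $k$.

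Take $w=b$ and $k=\lceil\ell\rceil$. Under prior $i$, let $f_0$ consist of $\lfloor1/w\rfloor$ consecutive tents of heights $\delta X_j$, where the $X_j$ are independent with law $\mu_i$. Set

$$f(t)=f_0(t)+\iota\delta\sin(2\pi t/\epsilon),$$

omitting the second term if $\iota=0$. For small $c$ we have $\delta k/\xi\le w^\beta/4$, and the second term has Hölder constant at most $1/2$. Therefore $f\in\mathcal F$.

When $\iota=1$, each window contains a full period of the sine. In both cases, then,

$$\Big|\sup_{I_t}|f|-|f_0(t)|-\iota\delta\Big|\le\frac{2\epsilon\delta}{w}\max|X_j|,$$

where the maximum is over the at most two tents meeting $I_t$. Since $\epsilon/w\to0$, the moment bound (2.3) yields

$$\mathbb E_iN^p=\delta^p\Big(\int\Psi\,d\mu_i+o(1)\Big),\qquad \mathbb E_iN^{2p}\lesssim\delta^{2p}.$$

Finally, (2.2) gives $\|\mathbb P_1-\mathbb P_0\|\le n4^{-k}\to0$. Thus (2.1) holds.

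**Step 4: Hiding a large value in a window.**
Let $\alpha=1/50$ and $\epsilon\ge1/n$. Let $D,G,k$ be positive integers, and put $M=200D^2$. Suppose that $\mu_0,\mu_1$ are supported in $\{|x|\le w^\beta/(4\delta)\}$ and share their first $k$ moments. With $z=nw^{2\beta+1}/k$ and $\tau=G(z/16)^{k/2}$, assume that

$$2MGw\le\epsilon,\qquad z\le1,\qquad M\tau\le1,\qquad n(M\tau)^D/D!\to0, \tag{2.4}$$

$$\mu_1(\{1\})\ge\frac1G,\qquad MG\Big(\int_{|x|>\alpha}|x|^{2p}d\mu_0+\int_{|x|>1}|x|^{2p}d\mu_1\Big)\to0. \tag{2.5}$$

We show that $R_n(\epsilon)\gtrsim\delta$.

Consider the divided difference at the nodes $0$, $1$ and $200i^2$, $1\le i\le D$. It annihilates polynomials of degree at most $D$, and its weights at $0$ and $1$ have opposite signs. The absolute ratio of the weights at $200i^2$ and at $0$ is

$$\frac1{200i^2-1}\prod_{j\le D,\ j\ne i}\frac{j^2}{|j^2-i^2|}=\frac1{200i^2-1}\cdot\frac{2(D!)^2}{(D-i)!\,(D+i)!}\le\frac2{200i^2-1}.$$

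These ratios sum to less than $\alpha$. Separating the signs and normalizing gives laws $\nu_0,\nu_1$ on $\{0,\dots,M\}$ with the same first $D$ moments, such that $\nu_0(\{0\})\ge1-\alpha$ and $\nu_1(\{0\})=0$.

Divide $[0,1]$ into $J=\lceil1/\epsilon\rceil$ equal blocks. Their length lies in $[\epsilon/2,\epsilon]$, so each has room for $M$ cells of $G$ tents. Under prior $i$, treat the blocks independently as follows. Draw $U\sim\nu_i$ and mark a uniformly chosen set of $U$ cells. Give the tents independent heights $\delta X$, with $X\sim\mu_1$ in marked cells and $X\sim\mu_0$ elsewhere.

Let $S_j$ be the supremum of $|f|$ on block $j$. A window contains the block of its center and is covered by that block and two neighbors on each side. Hence

$$\frac1J\sum_jS_j^p\le N^p\le\frac5J\sum_jS_j^p.$$

Under prior 1 some cell is marked, so $S_j\ge\delta$ with probability at least $1-1/e$. This gives $\mathbb E_1N^p\ge\delta^p/2$.

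Call $X$ exceptional if $|X|>\alpha$ in an unmarked cell or $|X|>1$ in a marked cell. Then

$$(S_j/\delta)^p\le\alpha^p+\mathbb I_{\{U\ne0\}}+\sum_{X\text{ exceptional}}|X|^p,$$

and the same holds with $2p$ in place of $p$. By (2.5), $\mathbb E_0N^p\le(1/5+o(1))\delta^p$ and $\mathbb E_iN^{2p}\lesssim\delta^{2p}$.

It remains to compare the laws of the data. Let $P_0,P_1$ be their laws in an unmarked and a marked cell, so that $\|P_1-P_0\|\le\tau$ by (2.2). If $x_1,\dots,x_M\in\{0,1\}$ are the marks, the law in a block is

$$\mathbb E_i\bigotimes_{j=1}^M\big(P_0+x_j(P_1-P_0)\big).$$

In the expansion, a term with $j$ factors $P_1-P_0$ has coefficient $\mathbb E_i\binom Uj/\binom Mj\in[0,1]$. For $j\le D$ this coefficient does not depend on $i$. Consequently,

$$\|\mathbb P_1-\mathbb P_0\|\le J\sum_{j>D}\binom Mj\tau^j\le n(M\tau)^D/D!\to0,$$

and (2.1) holds.

**Step 5: Proof of statement (i).**
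Lagrange interpolation at $x_j=\alpha j/k$, $0\le j\le k$, gives $Q(1)=\sum_j\lambda_jQ(x_j)$ whenever $\deg Q\le k$, with

$$\sum_j|\lambda_j|\le\sum_j\frac{(k/\alpha)^k}{j!\,(k-j)!}\le(2e/\alpha)^k\le e^{6k}.$$

Move the terms with $\lambda_j<0$ to the left side of the interpolation formula and normalize. We obtain laws $\sigma_0^{(k)}$ on $[0,\alpha]$ and $\sigma_1^{(k)}$ on $[0,1]$ with the same first $k$ moments and $\sigma_1^{(k)}(\{1\})\ge e^{-6k}$.

Let $m=\epsilon/h$ and $\eta'=\eta/(2+\eta)$, so that $\ell^2\le m^{1-\eta'}$. In Step 4, take $\mu_i=\sigma_i^{(k)}$ and

$$k=\Big\lceil\frac{\eta'\log m}{12}\Big\rceil,\qquad G=\lceil e^{6k}\rceil,\qquad D=\lceil\ell\rceil,$$

$$z=e^{-24/\eta'},\qquad w=h(zk)^{1/(2\beta+1)},\qquad\delta=w^\beta/4.$$

Condition (2.5) holds, with both integrals equal to zero. Also $MG\lesssim m^{1-\eta'/2}$, so $MGw=o(\epsilon)$. Since $z^{k/2}\le1/m$, we have $M\tau\le1$, and $n/D!\to0$. This verifies (2.4), and $\delta\asymp\psi_n(\epsilon)$.

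**Step 6: Proof of statement (ii).**
Suppose first that $\epsilon^\beta\ge a_n$, which implies $\epsilon\ge1/n$. Let $K_0=y^{-(2\beta+1)/(4\beta+1)}$, and choose any $K$ with $1\le K\le\min\{\ell,K_0\}$. Apply Step 2 to $\sigma_i^{(s-1)}$, with

$$s=r+\lceil3/\eta\rceil,\qquad \xi=\ell^{-\eta},\qquad k=\lceil\ell^\eta K\rceil.$$

Use the resulting measures in Step 4, with

$$G=\lceil2e^{6s}\rceil,\qquad D=\lceil\ell/K\rceil,\qquad w=\frac{hyK^2}{1600\,G},\qquad\delta=\frac{\xi w^\beta}{4k}.$$

Here $G$ is constant and $M\le800(\ell/K)^2$, so $2MGw\le\epsilon$. The right side of (2.3) is $O(\ell^{-3})$, which gives (2.5). The choice $K\le K_0$ ensures that $nw^{2\beta+1}\le(yK^2)^{2\beta+1}\le K$. Thus $z\le1$ and $M\tau\le2^{-k}$. As $kD\ge\ell^{1+\eta}$, condition (2.4) follows. We conclude that

$$R_n(\epsilon)\gtrsim\ell^{-2\eta}h^\beta y^\beta K^{2\beta-1}.$$

If $\beta\le1/2$, take $K=1$. If $\beta>1/2$ and $\epsilon\ge b/\log\ell$, then $K_0\le\ell\log\ell$, and we take $K=\min\{\ell,K_0\}$. In both cases,

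$$R_n(\epsilon)\gtrsim\ell^{-3\eta}h^\beta y^\kappa. \tag{2.6}$$

At $\epsilon=b$ we have $h^\beta y^{(\beta+1)/(4\beta+1)}=a_n$. Hence $a_n\le h^\beta y^\kappa\log\ell$ for $\epsilon\ge b/\log\ell$, and (2.6) suffices in this range.

For $\epsilon<b/\log\ell$, statement (iii) gives $R_n(\epsilon)\gtrsim a_n$ under the hypotheses of (ii). In this range, the cases not covered by (2.6) are $\beta>1/2$ and $\epsilon^\beta<a_n$. In either of them $h^\beta y^\kappa\le a_n$. Since $\eta$ is arbitrary, the proof is complete. $\square$

### 2.3. Estimation

Smoothing attains the lower bound at large radii. At smaller radii we construct, for each window, a statistic with small bias whose variance may be inflated by a factor $n^{o(1)}$. Integration over the windows then removes this variance.

**Theorem 2.** *Let $\eta>0$.*

*(i) Under (B2), $R_n(\epsilon)\lesssim\psi_n(\epsilon)$ for $0<\epsilon\le1$. This bound is attained by $d^{\epsilon,p}(\hat f,\hat g)$, with linear smoothers $\hat f,\hat g$.*

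*(ii) Under (B2) and (B3), $R_n(\epsilon)\lesssim\ell^\eta\chi_n(\epsilon)$ for $0\le\epsilon\le h\ell^3$.*

*(iii) Under (B3), $|R_n(\epsilon)-R_n(0)|\lesssim\epsilon^\beta$ for $0\le\epsilon\le1$.*

*Proof.* We prove (i) and (iii) first, and then (ii) in four further steps.

**Step 1: Proof of statements (i) and (iii).**
Take a uniform grid of mesh $w$. At each grid point, average $dY_f$ over the adjacent cells, and let $\hat f$ interpolate these averages linearly. Then

$$\sup_{I_t}|\hat f-f|\lesssim w^\beta+(nw)^{-1/2}\max_j|Z_j|,$$

where the maximum involves $O(1+\epsilon/w)$ standard normal variables. Define $\hat g$ in the same way. By (B2) and the inequalities of Minkowski and Jensen, the plug-in risk is at most a constant times

$$w^\beta+\{\log(2+\epsilon/w)/(nw)\}^{1/2}.$$

Choosing $w^\beta\asymp\psi_n(\epsilon)$ proves (i).

Under (B3), $d_{I_t}(f,g)=|f(t)-g(t)|+O(\epsilon^\beta)$ uniformly. This proves (iii).

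**Step 2: Choice of resolution.**
At $\epsilon=a_n^{1/\beta}$ we have $\chi_n(\epsilon)\le2a_n$. By (iii), it is therefore enough to treat $a_n^{1/\beta}\le\epsilon\le h\ell^3$.

Put $\rho=\ell^\eta\chi_n(\epsilon)$ and $\zeta=\eta/2$. We prove that $R_n(\epsilon)\lesssim\rho\ell^\zeta$, which suffices because $\eta$ is arbitrary. If $\rho\ge h^\beta$, this follows from (i). We may thus assume that $u:=\rho/h^\beta\in[1/\ell,1)$. In particular, $y<1$.

Define

$$k(w)=\min\Big\{\frac{w^\beta}\rho,\frac1{nw\rho^2}\Big\},\qquad w_*=hu^{-1/(\beta+1)}.$$

The two terms of the minimum agree at $w_*$. We claim that

$$k(w_*)\le\ell^{1-\eta},\qquad \sup_{w\ge\rho^{1/\beta}}\sqrt{\epsilon/w}\,\{1+k(w)\}\le2\ell^{1-\eta}. \tag{2.7}$$

The first bound follows from $k(w_*)=u^{-(2\beta+1)/(\beta+1)}$ and $\rho\ge\ell^\eta a_n$. For the second, $\sqrt{\epsilon/w}\,k(w)$ is largest either at $w=\rho^{1/\beta}$, where $k(w)=1$, or at $w_*$. Its values at these points are

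$$\ell\,(yu^{-1/\beta})^{1/2}\quad\text{and}\quad \ell\,(yu^{-(4\beta+1)/(\beta+1)})^{1/2}.$$

Both are at most $\ell(yu^{-1/\kappa})^{1/2}\le\ell^{1-\eta}$, since $u\ge\ell^\eta y^\kappa$ and $\kappa\le1/2$.

**Step 3: Readings.**
Call a quantity *moderate* if it is $O(\ell^C)$ for some $C$, and *negligible* if it is $O(\ell^{-C})$ for every $C$, in both cases uniformly.

A *reading* of a vector $x$, of cost $c$, is a signed measure $T$ computed from the data, with the following properties.

- It lives on a known box of lattice points, centered at zero and of moderate size.
- It satisfies $(\mathbb E\|T\|^2)^{1/2}\le e^c$.
- Its mean is negligibly close in norm to a probability measure on the box that is supported within distance $O(\ell^\zeta)$ of $x$.

We need three operations. They will be nested only to a bounded depth, so all constants remain bounded.

*(a) One observation.* Let $X\sim\mathcal N(\theta,\sigma^2)$ with $|\theta|\le A$, where $A$ and $\sigma$ are known and moderate. Then $\theta$ has a reading of cost

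$$C\big(\ell^\zeta+\min\{A,\sigma^2\}\big)\log\ell.$$

To see this, fix a Schwartz probability density $\mathcal K$ whose Fourier transform is supported in $[-1,1]$. All its derivatives are bounded by $1$. Poisson summation gives $\sum_{v\in\mathbb Z}\mathcal K(v-\theta)=1$, and the terms with $|v-\theta|>\ell^\zeta$ have negligible sum. It thus suffices to estimate $\mathcal K(v-\theta)$ for $|v|\le A+\ell^\zeta$.

One choice is

$$T(v)=\frac1{2\pi}\int_{-1}^1\widehat{\mathcal K}(\omega)\,e^{i\omega(v-X)+\omega^2\sigma^2/2}\,d\omega,$$

which is unbiased and bounded by $e^{\sigma^2/2}$. Another is

$$T(v)=\sum_{j\le j_1}\frac{(-1)^j\mathcal K^{(j)}(v)}{j!}\,\mathbb E_Z(X+i\sigma Z)^j,\qquad j_1=\lceil2eA+\ell^\zeta\rceil,$$

where $Z$ is an independent standard normal variable. Since $\mathbb E(X+i\sigma Z)^j=\theta^j$, its bias is at most $A^{j_1+1}/(j_1+1)!\le2^{-j_1}$. Gaussian moment bounds show that its $L_2$ norm is at most $\ell^{Cj_1}$. We use the cheaper of the two choices.

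*(b) Linear operations.* The product of independent readings of $x$ and $x'$ is a reading of $(x,x')$, and the costs add. The image of a reading under a fixed integer linear map is a reading of the image, at no extra cost. In particular, independent readings can be added by convolution.

*(c) Maxima.* Let $2\le B\le\lceil\ell^\zeta\rceil$. Suppose that $T_1,\dots,T_B$ are independent readings of $x_1,\dots,x_B\in\mathbb R^6$ on a common box, each of cost $c\ge\log\ell$. Then $\max_jx_j$ has a reading of cost $C\sqrt B(\log\ell)^2c$.

The polynomial

$$Q(x)=\frac{\mathcal T_{\lceil\sqrt B\rceil}(x/(B-1))}{\mathcal T_{\lceil\sqrt B\rceil}(B/(B-1))}$$

satisfies $Q(B)=1$ and $|Q|\le1/2$ on $[0,B-1]$, because $\mathcal T_j(1+x)\ge1+j^2x$ for $x\ge0$. Let $P$ be the multilinear polynomial that agrees with $Q(z_1+\dots+z_B)^{\lceil\log^2\ell\rceil}$ on $\{0,1\}^B$. Its degree $D$ is $O(\sqrt B\log^2\ell)$. Since $|P|\le1$ on $\{0,1\}^B$, Möbius inversion bounds the sum of its absolute coefficients by $(2B+1)^D$. Multilinear interpolation gives, for every $z\in\mathbb R^B$,

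$$\Big|P(z)-\prod_jz_j\Big|\le2^{-\log^2\ell}\prod_j(|z_j|+|1-z_j|). \tag{2.8}$$

Let $H_j$ be the distribution function of $T_j$. Define $T$ as the signed measure on the box with distribution function $P(H_1,\dots,H_B)$. By independence, the mean of this function is $P(\mathbb EH_1,\dots,\mathbb EH_B)$.

Each $\mathbb EH_j$ is negligibly close to the distribution function of a random vector lying within $O(\ell^\zeta)$ of $x_j$. By (2.8), the distribution function of $\mathbb ET$ is negligibly close to the product of these functions. That product is the distribution function of the maximum of independent such vectors. Taking differences and summing over the box keeps the error negligible.

Finally, independence bounds the $L_2$ norm of each monomial in the $H_j$ by $e^{cD}$. Hence $(\mathbb E\|T\|^2)^{1/2}\le\ell^C(2B+1)^De^{cD}$, as required.

**Step 4: Reading the extremes of a window.**
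By adding and subtracting independent noise, we obtain two independent copies of the data with $n/2$ in place of $n$. This affects only constants, and we keep writing $n$.

Apply the smoother of Step 1, with $w\asymp h$, to the first copy. With probability at least $1-1/n$, the resulting functions $\tilde f,\tilde g$ are uniformly within $h^\beta\ell$ of $f,g$. We condition on such a first copy and work with the second.

Put $F=\Lambda(f,g)/\rho$ and $\tilde F=\Lambda(\tilde f,\tilde g)/\rho$. For an interval $U$, write $f_U,F_U$ for averages over $U$, and let $Y_U=|U|^{-1}\int_UdY_f$. Everything done with $Y_f$ is also done, independently, with $Y_g$.

Fix $I=I_t$ and $B=\lceil\ell^\zeta\rceil$. Divide $I$ repeatedly into $B$ equal parts, of lengths $w_j=|I|B^{-j}$, and stop at the first $j_0\ge0$ with $w_{j_0}^\beta\le\rho$. The depth $j_0$ is bounded, because $\epsilon/\rho^{1/\beta}$ is moderate. Set $V_U=0$ at the leaves, and elsewhere set

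$$V_U=\max_{U'\text{ child of }U}(F_{U'}-F_U+V_{U'}).$$

Then $F_I+V_I$ is the maximum of the leaf averages. It differs from $\max_IF$ by at most $2$ in each coordinate.

For each non-leaf $U$, draw an auxiliary variable $Z_U\sim\mathcal N(0,1/(n|U|))$. For each child $U'$ of $U$,

$$Y_{U'}-Y_U+Z_U\sim\mathcal N\big(f_{U'}-f_U,\ 1/(n|U'|)\big).$$

These variables are mutually independent. For siblings, $Z_U$ cancels the covariance $-1/(n|U|)$, and contrasts with different parents are orthogonal.

At level $j$, apply (a) with $A=w_{j-1}^\beta/\rho$ and $\sigma^2=B/(nw_{j-1}\rho^2)$, both of which are moderate. Together with (b), this gives independent readings of the vectors $F_{U'}-F_U$, of cost $CB\{1+k(w_{j-1})\}\log\ell$. Now apply (b) and (c) from the leaves upwards. By (2.7), we obtain a reading of $V_I$ of cost at most

$$(\log\ell)^C\sum_{j=1}^{j_0}B^{j/2+1}\{1+k(w_{j-1})\}\lesssim(\log\ell)^CB^{3/2}\ell^{1-\eta}=o(\ell).$$

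To read the window average, choose an interval $J$ with $I\subset J\subset[0,1]$ and $|J|=\max\{|I|,w_*\}$. The variables $Y_I-Y_J$ and $Y_J$ are independent of each other and of all the preceding contrasts.

- If $J\ne I$, then $(Y_I-Y_J)/\rho$ has moderate variance and a mean bounded by $k(w_*)$.
- The variable $(Y_J-\tilde f(t))/\rho$ has a moderate mean and variance at most $k(w_*)$.

By (a) and (2.7), both means can be read at cost $o(\ell)$; here we take $\eta<1$, as we may. Adding the readings gives a reading $T_t$ of $F_I+V_I-\tilde F(t)$ of cost $o(\ell)$.

Average $T_t$ over the auxiliary variables. This preserves its mean and does not increase its cost. The resulting $T_t$ depends only on the data within distance $2h\ell^3$ of $t$.

**Step 5: Integration.**
Let $\Phi_t(v)=\Phi(\rho\tilde F(t)+\rho v)$, and define

$$\Theta_t=\Phi_t(0)^p+\sum_v\{\Phi_t(v)^p-\Phi_t(0)^p\}T_t(v),\qquad \Theta=\int_0^1\Theta_t\,dt.$$

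Our estimator is $\hat d=\min\{2,\Theta_+^{1/p}\}$.

Write $\Delta(t)=d_{I_t}(f,g)$, $N=\|\Delta\|_p\le2$ and $\rho'=\rho\ell^\zeta$. Since $\gamma>\beta$, we have $\epsilon^\gamma=o(\rho)$. Thus (B3) gives $|\Phi_t(v)-\Delta(t)|\le\rho\ell^C$ on the whole box. On the support of the probability measure approximating $\mathbb ET_t$, it gives $|\Phi_t(v)-\Delta(t)|\lesssim\rho'$. Therefore

$$|\mathbb E\Theta_t-\Delta(t)^p|\lesssim\rho'(\Delta(t)+\rho')^{p-1},$$

$$(\operatorname{Var}\Theta_t)^{1/2}\le n^{o(1)}\rho\,(\Delta(t)+\rho)^{p-1}.$$

The variables $\Theta_t$ and $\Theta_{t'}$ are independent when $|t-t'|>4h\ell^3$. Applying Hölder's inequality first in $t'$ and then in $t$, we obtain

$$\operatorname{Var}\Theta\le n^{o(1)}(8h\ell^3)^{1/p}\rho^2(N+\rho)^{2p-2}\le\rho^2(N+\rho)^{2p-2}.$$

It follows that $\mathbb E|\Theta-N^p|\lesssim\rho'(N+\rho')^{p-1}$.

If $N\ge\rho'$, use $|x-N|\le|x^p-N^p|/N^{p-1}$ for $x\ge0$. Otherwise use $|x-N|\le|x^p-N^p|^{1/p}$ and Jensen's inequality. In both cases $\mathbb E|\hat d-N|\lesssim\rho'$. The exceptional event for the first copy contributes at most $2/n$, which completes the proof. $\square$

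**Remark 2.1.** Statements (i) of Theorems 1 and 2 also hold for Hölder balls of order $\beta\ge1$. In the lower bound, replace the tent by a smooth bump with maximum one, and replace $w^\beta/4$ by $c_\beta w^\beta$ with $c_\beta$ small. In the upper bound, replace the local averages by local least squares polynomials of degree $\lceil\beta\rceil-1$, joined with the same piecewise linear weights. The rest of those two proofs is unchanged.

## 3. Examples

We follow the conventions of Helander et al. (2021), with a ground metric exponent $1\le q<\infty$.

**Definition 3.1.** The distance $d_{H,I}(f,g)$ is the Hausdorff distance between the graphs of $f$ and $g$ over $I$, for the $q$-norm on $\mathbb R^2$.

**Definition 3.2.** The Fréchet distance on $I$ is computed after rescaling $I$ to unit length. That is,

$$d_{F,I}(f,g)=\inf_\phi\ \sup_{s\in I}\Big\{\Big(\frac{|s-\phi(s)|}{|I|}\Big)^q+|f(s)-g(\phi(s))|^q\Big\}^{1/q},$$

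where $\phi$ ranges over the continuous increasing maps of $I$ onto itself.

**Theorem 3.** *Let $0<\beta<1$, $1\le p,q<\infty$ and $\eta>0$. Both $d_H$ and $d_F$ satisfy (B1)–(B3). For either distance, the following hold uniformly in $\epsilon$.*

*(i) If $h\ell^{2+\eta}\le\epsilon\le1$, then*
$$R_n(\epsilon)\asymp\{\log(\epsilon/h)/n\}^{\beta/(2\beta+1)}.$$

*(ii) If $0\le\epsilon\le h\ell^3$, and either $\epsilon^\beta\ge a_n$ or $p$ is not an even integer, then*
$$R_n(\epsilon)=\ell^{o(1)}\Big(a_n+h^\beta\min\{1,\epsilon/(h\ell^2)\}^\kappa\Big).$$

*(iii) If $p$ is an even integer and $\epsilon^\beta\le a_n$, then*
$$R_n(\epsilon)\asymp n^{-\beta/(2\beta+1-1/p)}+\epsilon^\beta.$$

*Proof.* Both distances are pseudometrics. Matching points with the same abscissa gives the inequality in (B2). Every point $(s,f(s))$ is at distance at least $|f(s)|$ from the horizontal axis, which then gives (B1). We check (B3) separately for each distance.

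**The Hausdorff case.** The distance between two points of the graphs exceeds their vertical distance by at most $|I|$. Hence $d_{H,I}(f,g)$ is within $|I|$ of the Hausdorff distance between the intervals $f(I)$ and $g(I)$. This is (B3), with

$$\Phi(v)=\max\{|v_1-v_3|,|v_2-v_4|\},\qquad\gamma=1.$$

**The Fréchet case.** Let $S=\sup_I|f-g|\le2$, attained at $s_0$. In Definition 3.2 it is enough to consider maps $\phi$ whose cost is at most $S$. For such a map, $|f(s_0)-g(\phi(s_0))|\ge S-|I|^\beta$, and therefore

$$\Big(\frac{|s_0-\phi(s_0)|}{|I|}\Big)^q\le S^q-(S-|I|^\beta)_+^q\le q2^{q-1}|I|^\beta.$$

A second use of the Hölder condition gives $|f(s_0)-g(\phi(s_0))|\ge S-C|I|^{\beta(1+\beta/q)}$. This is (B3), with

$$\Phi(v)=\max\{v_5,v_6,0\},\qquad\gamma=\beta(1+\beta/q).$$

Statements (i) and (ii) now follow from Theorems 1 and 2.

For (iii), we use the theorem of Lepski et al. (1999) that, for even $p$, the minimax risk for the $L_p$ norm over a bounded Hölder ball in white noise is of order $n^{-\beta/(2\beta+1-1/p)}$. Taking $g=0$ for the lower bound, and using $Y_f-Y_g$ for the upper bound, shows that $R_n(0)$ has this order. Since $\epsilon\le b\ell^{-1/\beta}$, Theorem 1(iii) gives $R_n(\epsilon)\gtrsim\epsilon^\beta$. Combined with Theorem 2(iii), this yields $R_n(\epsilon)\asymp R_n(0)+\epsilon^\beta$. $\square$

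## 4. Discussion

Theorem 3 shows how far consistency under measurement error can be strengthened in the white noise model. For a fixed radius, and for radii shrinking as far as $h\ell^{2+\eta}$, smoothing followed by evaluation of the metric has the optimal rate. The lower bounds use only (B1). They therefore cannot be avoided by choosing another base distance for which the distance from $f$ to zero is $\sup|f|$.

Several questions remain. We have not determined the factor $\ell^{o(1)}$ in Theorem 3(ii). The estimator for that range requires $\beta$ to be known, and it is meant to establish the rate rather than to be used on samples of ordinary size. Our verification of (B3) also does not extend to all smoothness orders, to vector-valued curves, or to the Fréchet distance with $q=\infty$. In those settings the local distance may depend on more than a few extreme values, and the threshold $h\ell^2$ may change.
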